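# Deterministic Maximum Flow in Undirected Graphs in Õ(m + nv) Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $G$ be an undirected graph with $n$ vertices, $m$ edges, integer capacities and maximum flow value $v$. Karger and Levine used random sampling to find a maximum flow in $\tilde O(m+nv)$ time, and asked what can be done deterministically. We reach the same bound without randomness, counting operations on real numbers at unit cost. The best earlier deterministic bounds of this form were $\tilde O(m+nv^{3/2})$ and $\tilde O(m)+(nv)^{1+o(1)}$. Our main tool is a deterministic congestion approximator of polylogarithmic quality that is required to work only for $s$-$t$ flows of bounded value.

## 1. INTRODUCTION

We study how quickly a deterministic algorithm can find a maximum flow of small value in an undirected graph. The method of Ford and Fulkerson [11] spends $O(m)$ time on each of the $v$ units of flow. Karger and Levine lowered the total to $\tilde O(m+nv^{3/2})$ deterministically [15], and then to $\tilde O(m+nv)$ by sampling edges of the residual graph [16]. They left the deterministic case as an open question.

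General flow algorithms have since improved greatly (Table 1). Chen et al. [6] reached $m^{1+o(1)}$ time, and Wice [29] recently reached $\tilde O(m)$ expected time. Li [20] extended the sampling approach to directed graphs. Deterministically, the best bound in terms of $m$ is still $m^{1+o(1)}$ [4, 5, 19] (see also [23]), with an overhead that exceeds every power of $\log n$. Sparse certificates [22] turn it into $\tilde O(m)+(nv)^{1+o(1)}$. None of these deterministic results matches the Karger–Levine bound. We show that it can be matched.

**THEOREM 1.1.** *In an undirected graph with positive integer capacities, a maximum $s$-$t$ flow can be found deterministically in $(m+nv)\log^{O(1)}n$ time, in the unit-cost model of Section 2.*

The time is near-linear whenever $v=\tilde O(m/n)$, for example for any two vertices of a regular unit-capacity graph. It is $\tilde O(n^2)$ on every simple unit-capacity graph. The improvement is among deterministic algorithms: we do not beat the randomized bound of [29], and $m^{1+o(1)}$ remains better when $nv$ is polynomially larger than $m$.

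| Source | Year | Time bound | Directed? | Deterministic? |
|---|---|---|---|---|
| Ford–Fulkerson [11] | 1956 | $O(mv)$ | √ | √ |
| Karger–Levine [15] | 1998 | $\tilde O(m+nv^{3/2})$ | | √ |
| Karger–Levine [16] | 2002 | $\tilde O(m+nv)$ | | |
| Chen et al. [6] | 2022 | $m^{1+o(1)}$ | √ | |
| van den Brand et al. [5] | 2023 | $m^{1+o(1)}$ | √ | √ |
| [5] with [22] | 2023 | $\tilde O(m)+(nv)^{1+o(1)}$ | | √ |
| Li [20] (unit capacities) | 2026 | $(m+nv)n^{o(1)}$ | √ | |
| Wice [29] | 2026 | $\tilde O(m)$ | √ | |
| this paper | 2027 | $\tilde O(m+nv)$ | | √ |

*Table 1: Selected algorithms. The bounds of [5, 6, 29] are for polynomially bounded capacities.*

We do not derandomize the sample of [16] itself. When $\Delta\ge\sqrt v$ units of flow are missing, the residual graph can be reduced to $O(n\Delta)$ edges as in [15]. Sherman's method [25, 26] then recovers a constant fraction of the missing flow in $\tilde O(v/\Delta)$ passes over these edges, which takes $\tilde O(nv)$ time. The difficulty is that this method needs a congestion approximator, and the fast deterministic tools for building one lose an $n^{o(1)}$ factor [7].

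We avoid this loss by building a weaker object. An acyclic flow of value $B$ sends at most $B$ units through any vertex, including the auxiliary vertices of an approximator. So it is enough to certify that a cluster can route demands of total size $B$. We reduce this task to the expansion of sets of size $O(B)$ at logarithmically many scales. That can be tested by a local search from every vertex, in $\tilde O(nB)$ time in all.

Several ingredients come from earlier work:

- The bottom-up hierarchy, with its common refinements and truncated paths, follows Li, Rao and Wang [21] and Fleischmann, Li and Li [9].
- Stars of small capacity that are later removed are used by Bernstein et al. [3].
- We use the cut-matching game [18] with the entropy analysis of [17], and a form of trimming [24].
- Anand et al. [1] combined a small-set game with the sample sets of Feige and Mahdian [8] to find small sparse cuts. Choosing representatives along a spanning tree also appears in [10].
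- The local search adapts those of [2, 28].

Section 2 fixes notation and states the results we quote. Section 3 presents the algorithm, Section 4 analyzes it, and Section 5 lists open problems.

## 2. NOTATION AND DEFINITIONS

We regard an edge of capacity $u$ as $u$ parallel unit edges, and call the whole bundle between two vertices a *link*. Loops are discarded. A *flow* is any real vector on the arbitrarily oriented edges. It is *feasible* if its entries lie in $[-1,1]$.

| Symbol | Meaning |
|---|---|
| $M$ | number of unit edges |
| $\Lambda$ | least power of two that is at least $\log_2(4M)$ |
| $\operatorname{div}g$ | vector of net outflows of $g$; we say $g$ *routes* it |
| $\chi$ | $1_s-1_t$; an $s$-$t$ flow of value $\nu$ routes $\nu\chi$ |
| $b(X)$ | $\sum_{x\in X}b(x)$ |
| $\partial X$, $\delta(X)$ | the set and the number of edges leaving $X$ |
| $\delta_C(X)$ | number of edges between $X$ and $C\setminus X$ |
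| $\deg_F(x)$ | number of edges of $F$ at $x$ |
| $\operatorname{vol}(C)$ | sum of the degrees in $G$ of the vertices of $C$ |

We say that $g'$ *exceeds $g$ by at most $\gamma$* if $\min(g_e,0)-\gamma\le g'_e\le\max(g_e,0)+\gamma$ on every edge $e$ of $G$. These amounts add under composition.

**DEFINITION 2.1.** *A $(B,\gamma)$-corrector consists of a list of vertex sets, called cells, with positive weights $\omega(X)\ge\delta(X)$, and a procedure. The procedure takes $0\le\nu\le B$ and a flow $g$ such that*
$$|(\nu\chi-\operatorname{div}g)(X)|\le\omega(X)\quad\text{for every cell }X.$$
*It returns an $s$-$t$ flow of value $\nu$ that exceeds $g$ by at most $\gamma$.*

We quote three deterministic results.

**FACT 2.2** (Nagamochi–Ibaraki [22]). *Given a graph with $m$ links and an integer $k$, one can find in $O(m+n\log n)$ time a $k$-certificate. This is a subgraph with at most $nk$ unit edges in which each cut of original size $c$ has size at least $\min(c,k)$.*

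**FACT 2.3** (Sleator–Tarjan [27]; Kang–Payor [14]). *On $m$ edges, $O(m\log m)$ time suffices to make a flow acyclic by cancelling cycles. It also suffices to round every entry of a circulation up or down so that the result is an integral circulation.*

**FACT 2.4** (Sherman [26]; Jambulapati–Tian [13, Theorem 1]). *Consider affine functions on a box, each varying by at most $R$ over the box. Let $z$ be the total number of functions, variables and nonzero coefficients. For $\xi>0$, in $O((1+R/\xi)z\log z)$ time one can find either a point of the box at which all the functions are at most $\xi$, or a convex combination of them that is positive on the whole box.*

Indeed, a saddle point with duality gap $\xi$ gives one of these two outcomes. As in [13], operations on real numbers, including exponentials and logarithms, take unit time. The notation $\tilde O$ hides a fixed power of $\log n$, or of $\Lambda$ in the proof of Theorem 4.1.

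## 3. THE ALGORITHM

We may assume that the graph is connected. For $k=1,2,4,\dots$ we run the steps below, which find a flow of value $\min(v,k)$. We stop when that value is less than $k$. The flow $f$ is kept integral on each link and is spread evenly over the link's edges. The number $\gamma$ comes from Theorem 4.1.

1. Let $G$ be a $k$-certificate of the input, with a new source joined to the old one by $k$ edges.
2. Build a $(4\gamma k,\gamma)$-corrector for $G$. Set $f=0$ and $\Delta=k$.
3. While $\Delta>\sqrt k$:
   - (a) Make $f$ acyclic. Let $G'$ consist of the links used by $f$ and a $\Delta$-certificate of the other links.
   - (b) Put $\xi=\Delta/(4\gamma k)$. Use Fact 2.4 to seek a flow $g$ on $G'$ such that $f+g$ is feasible and $|(\Delta\chi-\operatorname{div}g)(X)|\le\xi\omega(X)$ for all cells $X$.
   - (c) If none is found, halve $\Delta$. Otherwise apply the corrector to $g/\xi$ with $\nu=4\gamma k$, and multiply its output by $\xi$ to get $g'$. Replace $f$ by a rounding of $(f+g')/(1+\xi\gamma)$.
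4. Form $G'$ as in 3(a), using a $2\Delta$-certificate. Augment $f$ along residual paths in $G'$ until there are none.

If $k$ ever exceeds $2n^2$, then $v$ exceeds the number of links, and we finish with the $O(nm\log n)$ algorithm of [27]. Hence $\Lambda=O(\log n)$ throughout.

## 4. THE ANALYSIS

The analysis rests on the following theorem.

**THEOREM 4.1.** *Let $G$ be a connected undirected graph with $n$ vertices and $M$ unit edges. There is an integer $\gamma=\Lambda^{O(1)}$, determined by $\Lambda$, such that for every integer $B\ge1$ a $(B,\gamma)$-corrector can be built deterministically in $(M+nB)\Lambda^{O(1)}$ time. Each vertex lies in at most $\Lambda$ cells. The procedure is deterministic and takes $M\Lambda^{O(1)}$ time.*

We first deduce Theorem 1.1. Fix $k$. Since $M=O(nk)$, steps 1 and 2 take $\tilde O(m+nk)$ time.

The size of $G'$ is bounded as in [12, 15]. Number the vertices in a topological order of $f$, and let the length of a link be the difference between the numbers of its ends. At most $k$ units cross each gap of the order, so the used links have total length at most $nk$. At most $n\sqrt k$ of them are longer than $\sqrt k$, and at most $n\sqrt k$ links have length at most $\sqrt k$. So $G'$ has $O(n\Delta)$ links in step 3 and $O(n\sqrt k)$ links in step 4.

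Call $\min(v,k)-|f|$ the *deficit*, where $|f|$ is the value of $f$. Suppose the deficit is at least $\Delta$. By Fact 2.2, every $s$-$t$ cut then has residual capacity at least $\Delta$ in $G'$. Some $g$ therefore has zero error, and step 3(b) succeeds. So $\Delta$ is halved only when the deficit is below $\Delta$, and the deficit is always below $2\Delta$.

After a success, $|f_e+g'_e|\le1+\xi\gamma$, because both $f$ and $f+g$ are feasible. The scaled flow is thus feasible, and its value is at least
$$(|f|+\Delta)(1-\xi\gamma)\ge|f|+\Delta-2k\xi\gamma=|f|+\Delta/2.$$
The right side is an integer, so rounding on the links with a return arc from $t$ to $s$ preserves this bound. There are therefore at most four iterations for each $\Delta$.

Step 3(b) has one variable for each link of $G'$, and each link crosses $O(\Lambda)$ cells. The functions $\pm(\Delta\chi-\operatorname{div}g)(X)/\omega(X)$ vary by at most 2. So the step takes $\tilde O(n\Delta/\xi)=\tilde O(nk)$ time. The rest of an iteration takes $\tilde O(M)$ time.

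In step 4 the certificate preserves the entire deficit, which is less than $2\sqrt k$. This step therefore completes the flow in $O(nk)$ time for the searches. Summing over the values $k\le2v$ gives Theorem 1.1.

### 4.1 Supporting Lemmas

We use the following parameters, each defined from the preceding ones:
$$q=2^{10}\Lambda^2,\quad \eta=\frac1{8q},\quad \phi=\frac1{16q\Lambda},\quad \beta=\frac{\eta}{64\Lambda^2},\quad T=\frac{128\Lambda}{\beta},$$
$$\alpha=20T(4800\Lambda)^2,\quad \rho_0=\Lambda\bigl(\alpha T(2/\phi+2)+1\bigr),\quad \rho=2\rho_0+q.$$
Let $\epsilon$ be the largest power of two that is at most $1/(4q\rho\Lambda)$. All these numbers and their inverses are at most $\Lambda^{O(1)}$, and none depends on $B$.

**Levels and cells.** Set $F_0=E(G)$. Level $j\ge1$ of the construction is a family of disjoint vertex sets, called *cores*. We obtain $F_j$ from $F_{j-1}$ by deleting the edges that lie inside a core and adding $\partial K$ for every core $K$. In this subsection levels $1,\dots,i$ are fixed, where $0\le i\le\Lambda$, and the goal is to build level $i+1$.

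For $0\le j\le i$ put $D_j=F_j\cup\dots\cup F_i$ and $d_j=\deg_{D_j}$. Write $d=d_i$. The ends of the edges of $F_i$ are called *tokens*, so $x$ holds $d(x)$ tokens.

The *$j$-cells* are the components of $G-D_j$. The *$j$-cells of* a set $C$ are their nonempty intersections with $C$. The cells of $C$ form a laminar family, and a $j$-cell $X$ of $C$ has $\delta_C(X)\le d_j(X)$.

**Hubs and costs.** For each core add a new vertex, its *hub*, joined to each vertex of the core by a *spoke*. Call the resulting graph $G_i$. A *walk* will mean a weighted walk in $G_i$ between vertices of $G$, in which the vertices just before and just after any level-$j$ hub lie in the same $j$-cell.

A flow, or a family of walks, has *cost at most $c$* if it puts at most $c$ on each edge of $G$ and at most $\epsilon c\,d_{j-1}(x)$ on the level-$j$ spoke at $x$, for all $j$ and $x$. It is *inside $C$* if it visits only hubs and vertices of $C$. A vector $\mu$ is a *small demand* if its entries sum to zero and $\|\mu\|_1\le2B$.

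The first lemma shows that the spokes can absorb errors that are small on every cell.

**LEMMA 4.2.** *Let $b$ be a vector on $C$ with $|b(X)|\le\zeta d_j(X)$ for all $j\le i$ and all $j$-cells $X$ of $C$. In $\tilde O(|C|)$ time we can find $b'$ with $|b'|\le\zeta d$, and a flow on the spokes inside $C$ that routes $b-b'$. It puts at most $2\zeta d_{j-1}(x)$ on the level-$j$ spoke at $x$. The net flow from each $j$-cell to a level-$j$ hub is zero.*

PROOF. For $x$ in the $j$-cell $X$ of $C$, let $b_j(x)=b(X)d_j(x)/d_j(X)$, or $0$ if $d_j(X)=0$. Then $b_0=b$ and $|b_j|\le\zeta d_j$. Also, $b_{j-1}-b_j$ sums to zero on each $j$-cell.

Each $j$-cell lies within a level-$j$ core or avoids all of them. In the second case it meets no edge of $D_{j-1}\setminus D_j$. It is then also a $(j-1)$-cell, and $b_{j-1}=b_j$ on it. So we can send $b_{j-1}(x)-b_j(x)$ along the level-$j$ spoke at $x$, and take $b'=b_i$. □

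This gives an approximate flow algorithm for any induced subgraph, provided it may make light use of the spokes.

**LEMMA 4.3.** *Let $\sigma\ne0$ and $\tau\le2d$ be nonnegative vectors on $C$, with $\sigma$ and $\tau/\epsilon$ integral. Let $c\le2/\phi$ be a positive integer. In $\tilde O(\operatorname{vol}(C)+\sigma(C))$ time we can find one of the following.*

*(a) A set $Z\subseteq C$ with $\sigma(C\setminus Z)+\tau(Z)+c\,\delta_C(Z)\le\sigma(C)/2$.*

*(b) A list of walks inside $C$, each of weight $\epsilon$, with total weight at least $\sigma(C)/4$ and cost at most $c$. The weight starting at $x$ is at most $\sigma(x)$, and the weight ending at $x$ is at most $\tau(x)+\epsilon d(x)$.*

PROOF. Let $Z_0$ be the union, over all $j$, of the $j$-cells $X$ of $C$ with $\sigma(X)>8(c+2)d_j(X)$. Summing over the maximal such cells gives $\tau(Z_0)+c\,\delta_C(Z_0)\le\sigma(C)/8$. Let $\sigma'$ be $\sigma$ with its entries on $Z_0$ set to zero, and let $\nu=3\sigma(C)/8$.

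Take variables $g_e\in[-c,c]$ on the edges of $G[C]$, and vectors $0\le p\le\sigma'$ and $0\le r\le\tau$. Put $b=p-r-\operatorname{div}g$. Apply Fact 2.4, with $\xi=\epsilon/2$, to $1-p(C)/\nu$ and to the functions $\pm b(X)/d_j(X)$ for the $j$-cells $X$ of $C$. Each varies by $O(c)$. Cells with $d_j(X)=0$ are omitted, since $b(X)$ is identically zero for them.

Suppose we get a positive combination. It has the form $\langle\pi,b\rangle+\lambda(\nu-p(C))$ with $\lambda\ge0$. Minimizing it over the box gives
$$\lambda\nu>\sum_x\sigma'(x)(\lambda-\pi_x)^++\sum_x\tau(x)\pi_x^++c\sum_{xy\in G[C]}|\pi_x-\pi_y|.$$
Let $Z_\theta=\{x:\pi_x>\theta\}$. The right side is at least the integral of $\sigma'(C\setminus Z_\theta)+\tau(Z_\theta)+c\,\delta_C(Z_\theta)$ over $0<\theta<\lambda$. A sweep finds $\theta$ for which this integrand is below $\nu$. Then $Z_\theta\cup Z_0$ satisfies (a).

Otherwise we get a point at which all the functions are at most $\epsilon/2$. Add to $g$ the flow of Lemma 4.2, using a separate copy of each level-$j$ hub for each $j$-cell. The sum routes $p-r-b'$ and has cost at most $c$. Close it to a circulation with two new vertices $o,o'$: send $p(C)$ from $o$ to $o'$, send $p(x)$ from $o'$ to $x$, and send $r(x)+b'(x)$ from $x$ to $o$.

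Round this circulation to multiples of $\epsilon$. The upper bounds in (b) are multiples of $\epsilon$, so they still hold. At least $(1-\epsilon/2)\nu-\epsilon\ge\sigma(C)/4$ leaves $o'$. Following the flow from $o'$ to $o$, in amounts of $\epsilon$, gives the walks. Their total length is at most $1/\epsilon$ times the sum of the absolute flow values. □

The next lemma takes the place of the random choices in the cut-matching game. Here $\delta_H$ denotes the weight of a cut in $H$.

**LEMMA 4.4.** *Let $H$ be a multigraph on a set $U$ with positive integer vertex weights $w$, where $2\le N=w(U)\le2^\Lambda$. Suppose every edge has weight $\epsilon$, and every $x$ has weighted degree at most $Tw(x)$. Put $B'=\min(4B,N/2)$. In $\tilde O(N+|U|B)$ time we can find one of the following.*

*(a) A set $A$ with $\beta N\le w(A)\le N/2$ and $\delta_H(A)\le w(A)/50$.*

*(b) A set $Q$ with $w(Q)\le\eta N/(2\Lambda)$, such that $w(Z\setminus Q)\le\alpha\,\delta_H(Z)$ whenever $w(Z)\le B'$.*

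PROOF. Let $L$ be the Laplacian of $H$. Put $a=20/\alpha$, $\theta=1/(20B')$ and $S=\operatorname{diag}(w)+L/a$. The matrix $S^{-1}$ is entrywise nonnegative, and $S^{-1}w=\mathbf 1$. For every $u\in U$ we approximate $z_u^*=S^{-1}1_u$ as follows.

Start from $z=0$ and maintain $r=1_u-Sz$. While some $x$ has $r(x)>\theta w(x)$, increase $z(x)$ by $\theta/(1+T/a)$. This keeps $r\ge0$ and $\langle w,z\rangle+r(U)=1$. A step at $x$ takes $O(Tw(x)/\epsilon)$ time, and the weights $w(x)$ over all steps sum to at most $(1+T/a)/\theta$. So the time is $\tilde O(B)$. The result $z_u$ satisfies $z_u^*-\theta\mathbf 1\le z_u\le z_u^*$.

Let $Q$ be the set of $u$ with $\sum_xw(x)(z_u(x)-15\theta)^+\ge1/8$.

*The set $Q$ has the expansion property in (b).* Let $w(Z)\le B'$ and $h=\sum_{u\in Z}w(u)z_u^*$. Then $0\le h\le1$, and $Sh$ agrees with $w$ on $Z$. Hence
$$\sum_{u\in Z}w(u)\Bigl(1-\sum_{x\in Z}w(x)z_u^*(x)\Bigr)=\sum_{x\in Z}w(x)(1-h(x))=\frac{1_Z^\top Lh}{a}\le\frac{\delta_H(Z)}a.$$
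Every term on the left is nonnegative. For $u\notin Q$ the inner sum is at most $16\theta B'+1/8<19/20$. Thus $w(Z\setminus Q)\le20\delta_H(Z)/a=\alpha\,\delta_H(Z)$.

*Each $u\in Q$ yields a sparse set.* Write $z=z_u$ and $U_\lambda=\{x:z(x)>\lambda\}$, so that $w(U_\lambda)\le1/\lambda$. We have $\int_{15\theta}^1w(U_\lambda)\,d\lambda\ge1/8$ and $15\theta\ge1/N$. So over some interval $I=[\lambda_0,2\lambda_0]$ with $\lambda_0\ge15\theta$, the integral is at least $1/(8\Lambda)$.

For every $\lambda$,
$$\sum_{xy\text{ leaving }U_\lambda}\epsilon|z(x)-z(y)|=1_{U_\lambda}^\top Lz\le a,$$
because $Lz/a\le1_u$. Let $\bar z$ be $z$ clipped to $I$. Integrating over $I$ gives $\sum_{xy}\epsilon(\bar z(x)-\bar z(y))^2\le a\lambda_0$. The edges with nonzero terms touch $U_{\lambda_0}$, so their total weight is at most $T/\lambda_0$. By Cauchy–Schwarz,
$$\int_I\delta_H(U_\lambda)\,d\lambda=\sum_{xy}\epsilon|\bar z(x)-\bar z(y)|\le\sqrt{aT}=\frac1{4800\Lambda}.$$
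Some $\lambda\in I$ therefore has $w(U_\lambda)-300\,\delta_H(U_\lambda)\ge1/(16\Lambda\lambda_0)$. So a sweep finds, in $\tilde O(B)$ time, a nonempty set $A_u$ with
$$w(A_u)\le\tfrac23N,\qquad \delta_H(A_u)\le\frac{w(A_u)}{300},\qquad z_u\ge\frac1{16\Lambda\,w(A_u)}\ \text{ on }A_u.$$

*Combining the sets.* Start from $A=\emptyset$ and scan $Q$. Add $A_u$ to $A$ whenever at least half its weight is new. This keeps $\delta_H(A)\le w(A)/150$. If $w(A)$ reaches $\beta N$, stop. Then $w(A)\le3N/4$, and the lighter of $A$ and its complement satisfies (a).

Otherwise the final $A$ contains at least half the weight of every $A_u$. So $\sum_{x\in A}w(x)z_u(x)\ge1/(32\Lambda)$ for all $u\in Q$. Since $\sum_uw(u)z_u\le\mathbf 1$, we get $w(Q)\le32\Lambda\,w(A)\le\eta N/(2\Lambda)$. This is (b). □

We now play a cut-matching game at each of several scales. Expansion of small sets at every scale lets us route any small demand, however large the cluster is.

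**LEMMA 4.5.** *Suppose $G[C]$ is connected and $d(C)>0$. In $\tilde O(\operatorname{vol}(C)+|C|B)$ time we can do one of the following.*

*(a) Find $Z\subset C$ with $\beta d(C)/8\le d(Z)\le d(C)/2$ and $\delta_C(Z)\le\phi\,d(Z)$.*

*(b) Declare at most $\eta d(C)$ tokens of $C$ bad and the rest good, with this guarantee. Any small demand $\mu$ on $C$, with $|\mu(x)|$ at most the number of good tokens at $x$, can be routed inside $C$ at cost at most $\rho_0$, in $\tilde O(\operatorname{vol}(C))$ time.*

PROOF. Duplicate some tokens, each at most once, so that their number is $2^J$. Then $J\le\Lambda$. List them in the order in which a tour around a spanning tree of $G[C]$ first visits their vertices.

For $0\le\ell\le J$, cut the list into *segments* of $2^\ell$ consecutive tokens. A segment is *located* at the vertex of its first token. Its *stretch* is the part of the tour from its first token to its last. For each $\ell$, the stretches together use each edge at most twice.

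The single segment at scale $J$ is good. We process $\ell=J-1,\dots,0$. At scale $\ell$ the *live* segments are the halves of the good segments at scale $\ell+1$. All but an $\eta/(2\Lambda)$ fraction of them will be declared good. The good tokens are the good segments at scale 0. Thus at most $\eta2^J/2\le\eta d(C)$ tokens are lost in all.

*The game at scale $\ell$.* Let $w(x)$ count the live segments located at $x$, let $U$ be the support of $w$, and let $N=w(U)$. Start with an empty graph $H$ on $U$. In each round apply Lemma 4.4. If it returns $Q$, declare the live segments located outside $Q$ good, and end the game.

Suppose it returns $A$. Let $\sigma$ count, at each vertex, the tokens of live segments located in $A$. Let $\tau$ count the tokens of the other live segments. Then
$$\sigma+\tau\le2d,\qquad \tau(C)\ge\sigma(C)=2^\ell w(A)\ge\beta d(C)/2.$$
Apply Lemma 4.3 with $c=2/\phi$. If it returns $Z$, then $d(Z)$ and $d(C\setminus Z)$ are both at least $\sigma(C)/4$, and $\delta_C(Z)\le\phi\,\sigma(C)/4$. We stop and return the lighter side as outcome (a).

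If it returns walks, discard weight at most $\epsilon d(C)\le\sigma(C)/8$, so that at most $\tau(x)$ ends at each $x$. Assign the ends of the remaining walks to the tokens counted by $\sigma$ and $\tau$, with weight at most 1 per token. Each segment then has weight at most $2^\ell$.

Greedily choose a maximal subfamily in which each segment has weight at most 1, and let $Y$ be its total weight. Every unchosen walk ends in one of the at most $2Y$ segments whose weight is exactly 1. So $2^\ell w(A)/8\le Y+2Y\cdot2^\ell$, which gives $Y\ge w(A)/24$.

Extend each chosen walk along the stretches to the locations of its two segments. Add an edge of weight $\epsilon$ to $H$ between those locations. The round adds at most $w(x)$ to the weighted degree of $x$, and its walks have cost at most $c+2$.

*The game has fewer than $T$ rounds.* For the analysis, give each $x$ a distribution $p_x$ on $U$, initially concentrated at $x$. A round replaces $p_x$ by
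$$p_x+\frac{\epsilon}{2w(x)}\sum_{\text{new edges }xy}(p_y-p_x).$$
The potential $\sum_xw(x)\operatorname{Ent}(p_x)$ starts at zero and never exceeds $N\ln N$. By concavity of entropy and Pinsker's inequality, a round increases it by at least
$$\sum_{\text{new }xy}\epsilon\Bigl(2\operatorname{Ent}\bigl(\tfrac{p_x+p_y}2\bigr)-\operatorname{Ent}(p_x)-\operatorname{Ent}(p_y)\Bigr)\ \ge\ \sum_{\text{new }xy}\epsilon\,(p_x(A)-p_y(A))^2.$$

The averaging map of each earlier round does not increase the $w$-weighted $\ell_1$ norm. In that norm it moves $1_A$ by at most the weight of that round's edges leaving $A$. Telescoping gives
$$\sum_xw(x)\,|p_x(A)-1_A(x)|\le\delta_H(A)\le Y/2,$$
where $H$ is the graph before the round.

Every new edge joins some $x\in A$ to some $y\notin A$. Hence $\sum\epsilon(p_x(A)-p_y(A))\ge Y/2$. By Cauchy–Schwarz the potential grows by at least $Y/4\ge\beta N/96$. This proves the bound on the rounds, and with it the degree hypothesis of Lemma 4.4. The walks behind all the edges of $H$ have cost at most $T(c+2)$.

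*Routing.* Let $\mu$ be a small demand with $|\mu(x)|$ at most the number of good scale-$\ell$ segments located at $x$, where $\ell<J$. We move it to a demand of the same kind at scale $\ell+1$. Let $H,w,Q$ be those of scale $\ell$. We claim that
$$|\mu(Z)|\le w(Z)/4+\alpha\,\delta_H(Z)\qquad\text{for all }Z\subseteq U.$$
If $w(Z)\ge4B$, this holds because $|\mu(Z)|\le B$. Otherwise let $Z'$ be the lighter of $Z$ and $U\setminus Z$. Then $w(Z')\le B'$, so $|\mu(Z)|=|\mu(Z')|\le w(Z'\setminus Q)\le\alpha\,\delta_H(Z)$.

By the max-flow min-cut theorem, some flow $h$ on $H$ with $|h_e|\le\alpha\epsilon$ leaves a remainder $\mu'=\mu-\operatorname{div}h$ with $|\mu'|\le w/4$. Apply Fact 2.4 with $\xi=1/4$ to the functions $\pm\mu'(x)/w(x)-1/4$, which vary by at most $2\alpha T$. It finds such a flow with $|\mu'|\le w/2$.

Regard $\mu'(x)$ as a flow from $x$ to one new vertex. Together with $h$ it routes $\mu$. Cancel cycles in this combined flow, which preserves the bounds on $h$ and $\mu'$. At most $B$ units now pass through the new vertex, so $\mu'$ is a small demand.

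Send $h$ along the walks behind the edges of $H$, at cost at most $\alpha T(c+2)$. Divide $\mu'(x)$ equally among the live segments located at $x$. Move each share along the tour to the location of the parent segment, at total cost at most 1. Each parent is good and receives at most 1 in absolute value, as required.

At scale $J$ the demand lies on one vertex and so is zero. The total cost is at most $\rho_0$. □

The last lemma builds a level.

**LEMMA 4.6.** *If $F_i\ne\emptyset$, we can choose the cores of level $i+1$ in $\tilde O(M+nB)$ time so that the following hold. Walks and costs refer to $G_i$.*

*(i) $|F_{i+1}|\le|F_i|/2$.*

*(ii) Suppose each new core $K$ has a small demand $\mu_K$ on $K$ with $|\mu_K|\le d+\deg_{\partial K}$. Then their sum can be routed at cost at most $\rho$, in $\tilde O(M)$ time.*

*(iii) For each end of each edge leaving a new core, we have a list of walks of total weight 1 starting there. Together these walks have length $\tilde O(M)$ and cost at most $q/\Lambda$. The weight ending at any vertex $y$ is at most $d(y)/\Lambda$.*

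PROOF. Let $W=d(V)=2|F_i|$. Apply Lemma 4.5 to $V$. Whenever it returns a cut, recurse on the components of both sides, discarding components with no tokens. The depth is $O(\Lambda/\beta)$, and the sets at one depth are disjoint. So the time is $\tilde O(M+nB)$. A token is on the lighter side at most $\Lambda$ times, so at most $\phi\Lambda W$ edges are cut.

*Trimming.* Let $C$ be a final piece. Create one *request* for each bad token of $C$, and one at the inner end of each edge of $\partial C$. Let $P_C$ be their number. Then
$$\sum_CP_C\le\eta W+2\phi\Lambda W=W/(4q).$$

Start with $K=C$ and all requests pending. While there are $P>0$ pending requests, apply Lemma 4.3 to $K$, with $\sigma$ counting those requests, $\tau=d/q$ and $c=1$.

If it returns $Z$, remove $Z$ from $K$ and drop the pending requests in $Z$. Create a request at the inner end of each new boundary edge. At most $P/2$ requests are now pending. Moreover $d(Z)\le qP/2$, and there are at most $P/2$ new boundary edges.

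If it returns walks, assign their starts to requests, with weight at most 1 each. Assign their ends to tokens, with weight at most $1/q+\epsilon\le2/q$ each. Discard the walks ending at pending bad tokens. Weight at least $P/4-2P/q\ge P/8$ remains, so at least $P/16$ requests keep weight at least $1/16$.

Mark those requests *served*. For each, keep walks of total weight exactly $1/16$ and multiply their weights by 16. The walks kept in this iteration have cost at most 16 and deliver at most $32/q$ to any token. They end at good tokens, or at bad tokens served in earlier iterations.

Each iteration multiplies $P$ by at most $15/16$, and $P_C\le4M$. So there are at most $16\Lambda$ iterations. The final set $K$, if nonempty, is a core. Every bad token in $K$, and the inner end of every edge of $\partial K$, has been served.

*Proof of (i).* Over the iterations that remove a set, the values $P/2$ sum to at most $P_C$. Hence $d(C\setminus K)\le qP_C$ and $\delta(K)\le2P_C$. An edge of $F_{i+1}$ either leaves a core or is an edge of $F_i$ with both ends outside the cores. So
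$$|F_{i+1}|\le(q/2+2)\sum_CP_C\le W/4.$$

*Proof of (ii).* Divide $\mu_K$ among the tokens of $K$ and the inner ends of $\partial K$, giving each at most 1 in absolute value. Go through the iterations in reverse order. Each request served in the current iteration forwards what it holds along its walks.

The largest holding grows by a factor of at most $(1+32/q)^{16\Lambda}\le2$, so these moves cost at most $2\cdot16\cdot16\Lambda\le q$. They do not increase the $\ell_1$ norm of the holdings. We are left with a small demand of at most 2 per good token, which Lemma 4.5 routes at cost at most $2\rho_0$. All of this happens inside $C$. The pieces are disjoint, so their costs do not add.

*Proof of (iii).* An end that lies in a core uses the walks of its request. Any other end first crosses its edge and then uses the walks of the opposite end. The cost is at most $2\cdot16\cdot16\Lambda+1\le q/\Lambda$. A token receives at most $2\cdot(32/q)\cdot16\Lambda=1/\Lambda$. □

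### 4.2 Proof of the Main Theorem

To correct a flow, we send its errors through the hubs and then remove the hubs one level at a time. Before each removal we cancel cycles. This ensures that every hub carries a small demand, even though the original errors may have had a large total.

PROOF OF THEOREM 4.1. Apply Lemma 4.6 until $F_{i^*}=\emptyset$. By (i), $i^*\le\Lambda$, so this takes $\tilde O(M+nB)$ time.

Write $d_j^i$ for the vector $d_j$ at the time when $i$ levels exist. For a core $K$ of level $j\le i$ and a vertex $x\in K$, give the spoke at $x$ the capacity
$$u^i(x,K)=d^i_{j-1}(x)+q\deg_{\partial K}(x).$$
Define $\gamma_0=0$ and $\gamma_{i+1}=(1+2/\Lambda)\gamma_i+3q\rho$.

We prove the following claim by induction on $i$.

*An $s$-$t$ flow in $G_i$ of value at most $B$ that obeys the spoke capacities $u^i$ can be converted into an $s$-$t$ flow in $G$ of the same value that exceeds it by at most $\gamma_i$. The conversion takes $\tilde O(M)$ time per level.*

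The case $i=0$ is trivial. Take such a flow in $G_{i+1}$ and make it acyclic. Below, $d_j$ means $d^i_j$ and $d$ means $d^i_i$.

First we remove the hubs of level $i+1$. For a core $K$ of that level, let $\mu_K(x)$ be the flow from $x$ to its hub. By acyclicity, $\mu_K$ is a small demand. Also
$$|\mu_K|\le d+(q+1)\deg_{\partial K}\le2q(d+\deg_{\partial K}).$$
Apply Lemma 4.6(ii) to the demands $\mu_K/(2q)$ and scale back. This replaces the flow through these hubs by a flow in $G_i$ of cost at most $2q\rho$.

Next we deal with the older spokes, whose capacities fall from $u^{i+1}$ to $u^i$. Let $K$ be a core of level $j\le i$. The decrease at $x$ is at most the number of ends at $x$ of edges leaving cores of level $i+1$. Take the part of the acyclic flow on this spoke that lies beyond $u^i$, and divide it among those ends, at most 1 to each.

Send each share along its walks from Lemma 4.6(iii). Stop a walk at the first vertex $y$ where it ends, or is about to use an edge of $\partial K$, or is about to use a spoke of level greater than $j$. From $y$, go directly to the hub of $K$. Shares directed away from the hub use the same routes in reverse.

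This is possible because $y\in K$. Indeed, before it stops, the walk uses no edge of $\partial K$ and only hubs of levels $l\le j$. A passage through such a hub stays within one $l$-cell. That cell does not cross $\partial K$, since $\partial K\subseteq D_l$.

Over all levels $j$, the initial parts of the walks have cost at most $\Lambda\cdot q/\Lambda=q$. The final steps put at most
$$\frac{d(y)}\Lambda+\frac q\Lambda\deg_{\partial K}(y)+\sum_{j<l\le i}\frac{\epsilon q}\Lambda d_{l-1}(y)\ \le\ \frac{u^i(y,K)}\Lambda+\epsilon q\,d_{j-1}(y)$$
on the spoke from $y$ to the hub of $K$. The three terms correspond to the three reasons for stopping.

Altogether this spoke now carries at most
$$\Bigl(1+\frac1\Lambda\Bigr)u^i(y,K)+\epsilon(2q\rho+2q)\,d_{j-1}(y)\ \le\ \Bigl(1+\frac2\Lambda\Bigr)u^i(y,K),$$
by the choice of $\epsilon$. The flow on each edge of $G$ differs from the acyclic flow by at most $2q\rho+q\le3q\rho$. Divide the flow by $1+2/\Lambda$, apply the induction hypothesis, and multiply back. This proves the claim, and $\gamma_{i^*}\le3e^2\Lambda q\rho\le24\Lambda q\rho$.

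The cells of the corrector are the final $j$-cells for $0\le j<i^*$, with $\omega(X)=d^{i^*}_j(X)$. These weights are positive and at least $\delta(X)$. Each vertex lies in at most $\Lambda$ cells.

Given $g$ and $\nu$ as in Definition 2.1, put $b=\nu\chi-\operatorname{div}g$. The only $i^*$-cell is $V$, and $b(V)=0$. So Lemma 4.2 applies with $\zeta=1$. There are no tokens left, so $b'=0$.

Adding the flow of that lemma to $g$ gives an $s$-$t$ flow of value $\nu$ in $G_{i^*}$ that obeys the capacities $2u^{i^*}$. Halve it, apply the claim, and double the result. We obtain an $s$-$t$ flow in $G$ of value $\nu$ that exceeds $g$ by at most $\gamma=48\Lambda q\rho$. □

## 5. CONCLUSION

Randomness is not needed for the $\tilde O(m+nv)$ bound in undirected graphs with integer capacities. Our power of $\log n$ is large, however, and the algorithm is much less simple than that of Karger and Levine. It would be interesting to reach the same bound deterministically with augmenting paths alone.

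The term $nB$ in Theorem 4.1 comes only from starting a local search at every vertex in Lemma 4.4. A near-linear deterministic algorithm for that lemma would remove the restriction on the flow value. This would be a step toward derandomizing near-linear maximum flow, which remains open.

We also do not know whether Theorem 1.1 extends to directed graphs. Both the sparse certificates and the correction step rely on being able to use each edge in either direction.
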